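# JQKA: Joint Quantum Kernel Acquisition and a Square-Root Law for the Shot Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum kernel machines are usually trained by measuring data states two at a time. Methods such as AQKA save shots by choosing how often each pair is measured. We determine what can be saved when one shot may jointly measure up to $k$ copies drawn from up to $m$ data states.

**First, an optimal trade-off.** For $N$ states, ridge $1\le\lambda\le N$ and small relative error $\varepsilon$, kernel ridge regression, the squared-hinge SVM and spectral approximation of $K+\lambda I$ each take
$$\tilde\Theta\!\left(\frac{N^3}{\lambda^2\varepsilon^2\,\min\{\sqrt k,\ m,\ N/\lambda\}}\right)$$
state preparations. The lower bound covers all classically adaptive protocols and holds already for pure states. At constant $\lambda$ and $\varepsilon$, every pair-level scheme needs $\Omega(N^3)$ preparations in the worst case, while $\tilde\Theta(N^2)$ is optimal over all measurements.

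**Second, an algorithm for arbitrary mixed states.** The upper bound is attained by a non-adaptive, label-independent method whose cost depends on neither the dimension nor the ranks of the states. Its basic step estimates a $b\times b$ block of the kernel from $O(b^2)$ copies, with the entrywise precision of $b^3$ swap tests.

## 1 Introduction

A quantum kernel method represents training points by states $\rho_1,\dots,\rho_N$ and fits a classical model to the matrix $K_{ij}=\operatorname{tr}(\rho_i\rho_j)$ (Havlíček et al. 2019). Spending $S$ shots on every entry costs $\Theta(N^2S)$ state preparations and leaves an operator-norm error $O(\sqrt{N/S})$ (Hubregtsen et al. 2021; Gentinetta et al. 2024). Bringing this error below $\varepsilon\lambda$ leads to a budget of order $N^3/(\lambda\varepsilon)^2$.

Xu et al. (2026) ask how a fixed budget should be spent. Their method, AQKA, gives more shots to the pairs that influence the trained model most. It leaves open how much any allocation can guarantee, and whether the pair is the right unit of measurement. Their experiments prompt the second question: a 4-qubit feature map runs on a 156-qubit processor, which has room for many data states at once.

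**Our contribution.** We let a shot act on up to $k$ copies of up to $m$ different states. We show that the worst-case saving over the budget above is, up to logarithms,
$$\Gamma:=\min\{\sqrt k,\ m,\ N/\lambda\}.\tag{1}$$
The results are as follows.

1. **A dimension-free block measurement.** One shot on $O(b^2)$ copies estimates $b^2$ kernel entries with sub-Gaussian noise of variance $O(1/b)$, for states of any rank (Proposition 1).
2. **Emulation of pairwise shots.** The precision of $S$ shots per pair, both entrywise and in a weighted operator norm, costs $\tilde O(N^2S/b)$ copies for any $b\le\min\{S,N\}$ (Theorem 1).
3. **An algorithm with saving $\Gamma$.** JQKA returns one matrix that trains ridge regression and SVMs for every labelling (Theorem 2).
4. **A matching lower bound.** No adaptive choice of states and measurements saves more, even when the labels are known in advance (Theorem 3).

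All proofs are in Appendix A.

## 2 Background

**Quantum kernels and joint shots.** The $\rho_i$ are unknown density matrices on $\mathbb C^D$. For pure states, $K$ is the fidelity kernel.

For $k,m\ge2$, a *$(k,m)$-shot* prepares at most $k$ copies of at most $m$ of the states. It applies any measurement with finitely many outcomes and keeps only the outcome. The swap test is a $(2,2)$-shot. On pure states we also allow the inversion test used by AQKA, which returns a $\mathrm{Bernoulli}(K_{ij})$ bit and is charged two copies.

A *protocol* may choose each shot using the labels and all earlier outcomes. It has no other access to the states. Its *budget* $B$ is the largest total number of copies it uses. The case $k=m=\infty$ includes every collective measurement.

**Training tasks.** Fix labels $y\in\{\pm1\}^N$. Write $A=K+\lambda I$ and $\|x\|_A^2=x^\top Ax$.

- **Spectral approximation.** Output $\hat K\succeq0$ with $-\varepsilon A\preceq\hat K-K\preceq\varepsilon A$.
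- **Kernel ridge regression (KRR).** Output $\hat\alpha$ with $\|\hat\alpha-\alpha\|_A\le\varepsilon\|\alpha\|_A$, where $\alpha=A^{-1}y$.
- **Squared-hinge SVM.** Do the same for the minimizer $\alpha$ of $\frac12x^\top Ax-y^\top x$ over $\{x:y_ix_i\ge0\ \forall i\}$. This is the SVM dual studied by Gentinetta et al. (2024).

The norm $\|\hat\alpha-\alpha\|_A$ bounds the change in the prediction $\sum_i\alpha_i\operatorname{tr}(\rho_i\sigma)$ at every test state $\sigma$. The first task implies the other two.

**Lemma 1 (Training from a spectral approximation).** *Let $\hat K$ be a spectral approximation with $\varepsilon\le1/4$, and let $\hat A=\hat K+\lambda I$.*

*(i) If $\alpha$ and $\hat\alpha$ minimize $\frac12x^\top Ax-y^\top x$ and $\frac12x^\top\hat Ax-y^\top x$ over the same closed convex set, then $\|\hat\alpha-\alpha\|_A\le2\varepsilon\|\alpha\|_A$.*

*(ii) Let $f(\eta)=\mathbf 1^\top\eta-\frac12\sum_{i,j}\eta_i\eta_jy_iy_jK_{ij}$ be the hinge-loss SVM dual on $\{0\le\eta_i\le1/\lambda,\ y^\top\eta=0\}$. Any maximizer $\hat\eta$ computed from $\hat K$ has $f(\hat\eta)\ge(1-6\varepsilon)\max f$.*

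**Permutations and dimension reduction.** The group algebra $\mathbb C[\mathfrak S_n]$ acts on $n$ registers by permuting them. Its irreducible representations are indexed by Young diagrams. Let $\Pi_r$ be the central projector onto diagrams with at most $r$ rows, and let
$$\Omega_r=\sum_{\pi\in\mathfrak S_n}r^{\mathrm{cyc}(\pi)}\pi .$$
This element is central. Its eigenvalue on a diagram is the product over the boxes of $r+\text{column}-\text{row}$ (Jucys 1974). Hence $\Omega_r\succeq0$, and its pseudoinverse satisfies $\Omega_r^+\Omega_r=\Pi_r$. If $Z$ is an $\ell\times r$ standard complex Gaussian matrix, with law $\gamma$, Wick's formula gives $\mathbb E(ZZ^\dagger)^{\otimes n}=\Omega_r$.

Schur–Weyl duality splits $(\mathbb C^D)^{\otimes n}$ by diagram into products of a permutation factor and a unitary-group factor. *Reduction to dimension $\ell$* measures the diagram and fails if it has more than $\ell$ rows. Otherwise it replaces the $U(D)$ factor by a maximally mixed $U(\ell)$ factor (Yoshida, Soeda and Murao 2023; Lowe and Tan 2026). On input $\varrho$, the unnormalized output $\sigma$ on $(\mathbb C^\ell)^{\otimes n}$ satisfies
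$$\operatorname{tr}(\sigma x)=\operatorname{tr}(\varrho\,\Pi_\ell\,x)\qquad\text{for all }x\in\mathbb C[\mathfrak S_n].\tag{2}$$

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{L^p}$ for moment norms. The letter $C$ and the sign $\lesssim$ stand for absolute constants. Tildes hide logarithmic factors.

## 3 Method: JQKA

### 3.1 One Shot for a Block of Entries

Let $\mathcal I$ and $\mathcal J$ be lists of $b$ states each. We treat their indices as distinct, so a state that occurs twice is given separate copies. For $b=1$, the *block shot* is the $\pm1$-valued swap test. For large $b$ it is the following $(4b^2,2b)$-shot.

> **Algorithm 1: Block shot**
>
> 1. Set $r=\lceil5\sqrt b\rceil$ and $\ell=7b$.
> 2. Draw independent $n_i\sim\mathrm{Poisson}(b)$ for $i\in\mathcal I\cup\mathcal J$. Fail if $\sum_in_i>4b^2$. Otherwise prepare $\varrho=\bigotimes_i\rho_i^{\otimes n_i}$.
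> 3. Reduce all registers together to dimension $\ell$.
> 4. Measure the $n_i$ registers of each index $i$ with the POVM $\Omega_r^+(ZZ^\dagger)^{\otimes n_i}\gamma(dZ)$, whose remaining element $I-\Pi_r$ means failure. On outcome $Z_i$, set $X_i=(Z_iZ_i^\dagger-rI)/b$.
> 5. Return $Y_{ij}=\operatorname{tr}(X_iX_j)$ for $i\in\mathcal I$, $j\in\mathcal J$. After any failure return $Y=0$.

**Proposition 1 (Block noise).** *Let $b=1$ or $b\ge C$, and put*
$$W=(K_{\mathcal{II}}+I)^{-1/2}(Y-K_{\mathcal{IJ}})(K_{\mathcal{JJ}}+I)^{-1/2}.$$
*For all states in any dimension, there is a mean-zero random matrix $W^\circ$ on the same probability space such that*
$$\mathbb E\,e^{t\,u^\top W^\circ v}\le e^{Ct^2/b}\quad\text{for all unit }u,v\text{ and real }t,\qquad \Pr\big[\|W-W^\circ\|>e^{-\sqrt b}\big]\le e^{-\sqrt b}.$$
*For $b=1$ one may take $W^\circ=W$.*

For pure states, line 3 only rotates the span of the data. Mixed states may span far more than $\ell$ dimensions, and the reduced registers then need not be copies of any states. The proof shows that the moments of $Y$ are nevertheless dominated by those of a Gaussian model in dimension $\ell$.

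### 3.2 Weighted Assembly of Blocks

Block noise is shaped by $K_{\mathcal{II}}+I$, so it can be large along a block's leading eigenvectors. We compensate by using overlapping blocks and weighted least squares.

Take two lists of $N_1,N_2\ge b$ states, with kernel matrices $K_1,K_2$ and cross-kernel $K_\times$. Fix a multiple $S$ of $b$ and a logarithmic parameter $L$.

1. Draw $P_1=\lceil LN_1/b\rceil$ independent uniform $b$-subsets $\mathcal I_p$ of the first list. Let $R_p$ be restriction to $\mathcal I_p$, and let $A_p=R_pK_1R_p^\top+I$.
2. Average $\lceil CL\rceil$ block shots on $(\mathcal I_p,\mathcal I_p)$, symmetrize, and add $I$. Call the result $\hat A_p$, and put $H=\sum_pR_p^\top\hat A_p^{-1}R_p$.
3. Define $P_2,\mathcal J_q,R'_q,A'_q,\hat A'_q,H'$ in the same way for the second list.
4. For every $p,q$, let $\bar Y_{pq}$ be the average of $S/b$ block shots on $(\mathcal I_p,\mathcal J_q)$.

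The estimator is
$$\hat K_\times=H^{-1}\Big(\sum_{p,q}R_p^\top\hat A_p^{-1}\,\bar Y_{pq}\,(\hat A'_q)^{-1}R'_q\Big)(H')^{-1}.\tag{3}$$

**Theorem 1 (Emulating $S$ shots per pair).** *Let $L\ge C\log(2N_1N_2S)$, and let $b=1$ or $b\ge L^2$. Put $M_j=I+(b/N_j)K_j$. The estimator (3) uses $O(L^2N_1N_2S/b)$ copies. For every finite set $\mathcal T$ of pairs of vectors, with probability at least $0.99$,*
$$|a^\top(\hat K_\times-K_\times)c|\le C\sqrt{\frac{\log(2|\mathcal T|)}{S}}\;\|a\|_{M_1}\|c\|_{M_2}\qquad\text{for all }(a,c)\in\mathcal T.$$

Coordinate vectors give entrywise error $\tilde O(S^{-1/2})$. Nets give error $O(\sqrt{(N_1+N_2)/S})$ in the weighted operator norm. These are the rates of $S$ shots per pair, at a fraction $\tilde O(1/b)$ of the cost.

### 3.3 Algorithm

When $\lambda$ is large, the optimal budget can be less than the number of pairs. A Nyström step covers this regime.

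> **Algorithm 2: JQKA (Joint Quantum Kernel Acquisition)**
>
> 1. Set $d=N/\lambda$, $\zeta=\varepsilon/15$, $\nu=2\zeta/d$ and $L=C\log(N/\varepsilon)$.
> 2. Set $b=\lfloor\Gamma/2\rfloor$ if this is at least $L^2$. Otherwise set $b=1$.
> 3. Draw $N_0=\lceil Ld/\zeta\rceil$ landmarks independently and uniformly. If this number exceeds $N$, use each state once and set $N_0=N$.
> 4. Set $S=b\lceil Cd^2/(bN_0\zeta^2)\rceil$. Use (3) to estimate the data–landmark matrix $K_{\cdot0}$ and the landmark matrix $K_{00}$. Symmetrize $\hat K_{00}$.
> 5. Return $\hat K=\hat K_{\cdot0}(\hat K_{00}+\nu N_0I)^{-1}\hat K_{\cdot0}^\top$.

**Theorem 2 (Upper bound).** *Let $1\le\lambda\le N$, $0<\varepsilon\le1/4$ and $k,m\ge2$. For arbitrary mixed states in any dimension, JQKA returns a spectral approximation with probability at least $0.9$. It uses non-adaptive $(k,m)$-shots and has budget*
$$O\!\left(\frac{N^3\log^4(N/\varepsilon)}{\lambda^2\varepsilon^2\,\Gamma}\right).$$
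*By Lemma 1, the same bound holds for KRR and both SVMs.*

**Implementation notes.** If a matrix to be inverted is not positive definite, the algorithm returns zero. The output of Algorithm 1 is rounded to a fine finite grid, which does not affect Proposition 1.

## 4 Theoretical Discussion

**How much can a joint shot reveal?** Take orthonormal vectors $|0\rangle,|u\rangle,|e_1\rangle,\dots,|e_N\rangle$ and set
$$|\psi_i\rangle=\tfrac1{\sqrt2}|0\rangle+t_i|u\rangle+s_i|e_i\rangle,\qquad s_i=\sqrt{\tfrac12-t_i^2}.\tag{4}$$
Training on these states requires learning the small amplitudes $t_i$. The direction $u$ is unknown, and the only reference for it is the data. We show that in high dimension it suffices to consider *invariant* measurements, whose elements are linear combinations of permutations.

**Proposition 2 (Information in one shot).** *Suppose $|t_i|\le\tau\le1/4$ for all $i$. Consider an invariant measurement on $n$ copies of at most $m$ of the states (4). Its Fisher information matrix about $t$ has trace at most*
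$$Cn\min\{\tau^2\sqrt n,\ \tau^2m,\ 1\}.$$

At $\tau^2\asymp\lambda/N$, these three terms become the three terms of (1).

**Theorem 3 (Lower bound).** *Let $N\ge24$, $1\le\lambda\le N$, $0<\varepsilon\le10^{-7}$ and $D\ge CN^6/\varepsilon^4$. Suppose an adaptive protocol with $(k,m)$-shots solves any one of the three tasks with probability at least $2/3$ on all pure-state inputs in dimension $D$. Then*
$$B=\Omega\!\left(\frac{N^3}{\lambda^2\varepsilon^2\,\Gamma}\right).$$

The hard inputs use only $O(\log(N/\varepsilon))$ qubits per state. At constant $\varepsilon$, Theorems 2 and 3 give the following budgets, up to logarithms.

| Allowed shots | $\lambda=1$ | $\lambda=\sqrt N$ |
|---|---|---|
| Two states, any number of copies | $N^3$ | $N^2$ |
| Any $k$ copies | $N^3/\sqrt k+N^2$ | $N^2/\sqrt k+N^{3/2}$ |
| Unrestricted | $N^2$ | $N^{3/2}$ |

**What this means for pair-level allocation.** The case $m=2$ contains AQKA and every other adaptive schedule of inversion or swap tests. It also contains optimal many-copy estimators of single overlaps. When $\lambda\varepsilon\le\sqrt N$, none of these improves on uniform allocation by more than a constant in the worst case. This is compatible with the gains that Xu et al. report on instances with concentrated sensitivity.

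**Where the bounds are loose.** The two theorems differ by a factor $O(\log^4(N/\varepsilon))$. For $\lambda<1$, one can apply Theorem 2 with ridge $1$ and error $\varepsilon\lambda$, but we do not claim that the resulting dependence on $\lambda$ is optimal. For the ordinary hinge loss we prove only the upper bound.

## 5 Related Work

**Quantum kernels and shot cost.** Gentinetta et al. (2024) bound the number of pairwise tests needed for SVM training. Shastry et al. (2022), Xu et al. (2026) and Miroszewski (2026) adapt the number or placement of those tests. Gil-Fuster et al. (2026) determine the cost of inference with coherent oracle access and ask about training. Fanizza et al. (2019) study optimal many-copy estimation of one overlap.

**Measuring many overlaps together.** Hung and Tsai (2026) estimate row sums of a fidelity matrix with Jucys–Murphy operators. Dimension-free shadow tomography (Jeronimo, Huang and Liu 2026; Grewal et al. 2026), applied to $\rho_1\otimes\dots\otimes\rho_N$, estimates all entries to error $\delta$ from $\tilde O(N/\delta^2)$ copies. That guarantee allows operator-norm error $N\delta$, so using it as a black box for our tasks gives $\tilde O(N^3/(\lambda\varepsilon)^2)$ again.

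**Dimension reduction and unbiased tomography.** The closest work to Algorithm 1 is that of Lowe and Tan (2026). They follow dimension reduction by tomography, at a cost governed by the ranks. Line 4 is a Gaussian form of the estimator of Pelecanos, Spilecki, Tang and Wright (2025), which builds on the random purification of Tang, Wright and Zhandry (2025). We also take from Pelecanos et al. the idea that the $O(\sqrt n)$ rows of a sampled diagram can replace the rank. We use that idea both within and across states, and we control moments of order up to $b$.

**Limited entanglement.** A $\sqrt k$ saving is known for tomography of one state in a given dimension (Chen, Li and Liu 2024; Keskin et al. 2026; Nayak and Zhou 2026). The last two papers bound the Fisher information of one joint measurement and add it over rounds, and we follow that plan. Our problem needs a bound that is dimension-free, allows a chosen mixture of different states, and retains the factor $\tau^2$. Hiding a shared basis from separate measurements is in the spirit of Anshu, Landau and Liu (2022).

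**Classical roots.** The matrix $H$ is an additive Schwarz preconditioner (Toselli and Widlund 2005). The landmark step uses the standard ridge analysis of Nyström approximation (Bach 2013; Musco and Musco 2017).

## 6 Discussion and Limitations

**Cost model.** We count state preparations, which matters most when the data are quantum or the feature map is expensive. We make no claim about gate counts and report no experiments. Algorithm 1 assumes accurate collective operations and is not a proposal for present devices.

**Stronger access.** The dependence on $k$ and $m$ assumes that no quantum memory survives between shots. The bound $\Omega(N^2/(\lambda\varepsilon^2))$ for measurements on copies needs no such assumption. Coherent use of inverse preparation circuits, as in amplitude estimation, is outside the model. So is exploiting a classical description of the feature map.

## 7 Conclusion

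Up to logarithms, training a quantum kernel machine takes $N^3/(\lambda^2\varepsilon^2\Gamma)$ state preparations in the worst case, for pure and mixed states alike. Adaptivity and advance knowledge of the labels do not change this rate. Measuring $k$ copies together saves a factor $\sqrt k$, provided the shot involves about $\sqrt k$ different states, until the saving reaches $N/\lambda$.

## Appendix A: Proofs

We use the following standard facts.

**(F1) Nets** (Vershynin 2018). The unit sphere of $\mathbb R^n$ has a $1/4$-net of size at most $9^n$. The norm of a bilinear or Hermitian quadratic form is at most twice its maximum absolute value on such nets.

**(F2) Moments** (Vershynin 2018). If $\log\mathbb Ee^{tX}\le\sigma^2t^2$ for $|t|\le1/\beta$, then $\|X\|_{L^p}\lesssim\sigma\sqrt p+\beta p$. If $\|X\|_{L^q}\le\sigma\sqrt q$ for all even $q$, then $\log\mathbb Ee^{t(X-\mathbb EX)}\lesssim\sigma^2t^2$ for all $t$.

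**(F3) Matrix Chernoff** (Tropp 2015). Let $0\preceq X_j\preceq\beta I$ be independent $n\times n$ matrices with $\sum_j\mathbb EX_j\succeq\mu I$. Then $\sum_jX_j\succeq\frac\mu2I$ except with probability $ne^{-\mu/(8\beta)}$.

**(F4) Bombieri's inequality** (Beauzamy et al. 1990). Homogeneous holomorphic polynomials $f,g$ in independent standard complex Gaussians satisfy $\mathbb E|fg|^2\ge\mathbb E|f|^2\,\mathbb E|g|^2$. Here $\mathbb E|f|^2$ is $(\deg f)!$ times the squared Bombieri norm.

**(F5) Van Trees** (Gill and Levit 1995). Let $\theta$ have density $\prod_i\cos^2(\pi\theta_i/2)$ on $[-1,1]^n$. Suppose a smooth model with parameter-independent support has Fisher trace at most $\mathcal F$ everywhere. Then every estimator satisfies $\mathbb E\|\hat\theta-\theta\|^2\ge n^2/(\mathcal F+\pi^2n)$.

### A.1 Proof of Lemma 1 (Training from a spectral approximation)

(i) Put $h=\hat\alpha-\alpha$. Adding the two first-order optimality conditions gives $h^\top\hat Ah\le h^\top(A-\hat A)\alpha$. Therefore $(1-\varepsilon)\|h\|_A^2\le\varepsilon\|h\|_A\|\alpha\|_A$.

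(ii) Write $f=\mathbf 1^\top\eta-Q/2$ and $\hat f=\mathbf 1^\top\eta-\hat Q/2$. Since $A\preceq2\hat A$,
$$|f-\hat f|\le\tfrac\varepsilon2(Q+\lambda\|\eta\|^2)\le\varepsilon(\hat Q+\lambda\|\eta\|^2).$$
Feasible points satisfy $\lambda\|\eta\|^2\le\mathbf 1^\top\eta$. Scaling down preserves feasibility, so a maximizer of $f$ has $Q\le\mathbf 1^\top\eta\le2\max f$, and likewise for $\hat f$. Hence $\max\hat f\ge(1-2\varepsilon)\max f$ and $f(\hat\eta)\ge(1-4\varepsilon)\max\hat f$. ∎

### A.2 Proof of Proposition 1 (Block noise)

For $b=1$, $W$ is centered and $|W|\le2$, which suffices. Assume now that $b$ is large.

Fix unit vectors $u,v$. Put $a=(K_{\mathcal{II}}+I)^{-1/2}u$, $c=(K_{\mathcal{JJ}}+I)^{-1/2}v$, and
$$w=\sum_{i\in\mathcal I}a_i\rho_i,\quad\hat w=\sum_{i\in\mathcal I}a_iX_i,\quad w'=\sum_{j\in\mathcal J}c_j\rho_j,\quad\hat w'=\sum_{j\in\mathcal J}c_jX_j.$$
Then $\|a\|^2+\|w\|_F^2=\|c\|^2+\|w'\|_F^2=1$, and
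$$F:=u^\top Wv=\operatorname{tr}(\hat w\hat w')-\operatorname{tr}(ww').$$

Let $\mathsf{ok}$ be the event of no failure, and let $n=\sum_in_i$. Let $\Pi$ be the product of $1\{n\le4b^2\}$, the projector $\Pi_\ell$ on all registers, and the projectors $\Pi_r$ on the registers of each index. These factors commute, and (2) gives $\Pr[\mathsf{ok}]=\mathbb E\operatorname{tr}(\varrho\Pi)$. Expectations of such traces are over the $n_i$.

**Step 1: Failure is rare.** Consider the sum of the antisymmetrizers over all $h$-subsets of $n$ registers. It is central, so it is a nonnegative scalar on each irreducible representation. By the branching rule, a diagram with at least $h$ rows contains the sign representation of $\mathfrak S_h$. On such a diagram the scalar is at least $1$. The sum therefore dominates $I-\Pi_{h-1}$.

On a product of pure states, one antisymmetrizer has expectation equal to a Gram determinant divided by $h!$. This is at most $1/h!$, and convexity extends the bound to products of mixed states. So the probability of at least $h$ rows is at most $\binom nh/h!$. For a Poisson number of registers with mean $\mu$, this averages to
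$$\mu^h/(h!)^2\le(e^2\mu/h^2)^h.$$

Apply this with $(\mu,h)=(b,r+1)$ and $(2b^2,\ell+1)$, and add the Poisson tail from line 2:
$$\Pr[\mathsf{ok}^c]\le2be^{-5\sqrt b}+e^{-7b}+e^{-2b^2/3}\le e^{-4\sqrt b}.\tag{5}$$

**Step 2: Moments as elements of the group algebra.** For small Hermitian $T$, tilting $\gamma$ by $e^{\operatorname{tr}(TZZ^\dagger)/b}$ gives $\det(I-T/b)^{-r}$ times the law of $(I-T/b)^{-1/2}Z$. Hence the integral of $e^{\operatorname{tr}(TX_i)}$ against the POVM in line 4 is $\Phi_{n_i}(T)\Pi_r$, where
$$\Phi_{n}(T)=\exp\Big(r\sum_{h\ge2}\frac{\operatorname{tr}T^h}{hb^h}\Big)\big((I-T/b)^{-1}\big)^{\otimes n}.$$

Let $\partial$ be the matrix of derivatives in $T$, normalized by $\partial e^{\operatorname{tr}(TX)}=Xe^{\operatorname{tr}(TX)}$. Define $\partial'$ likewise for a second matrix $T'$. For $z\times z$ matrices and $q\ge1$, set
$$\hat F_q(z)=\big(\operatorname{tr}(\partial\partial')-\operatorname{tr}(ww')\big)^q\ \bigotimes_{i\in\mathcal I}\Phi_{n_i}(a_iT)\otimes\bigotimes_{j\in\mathcal J}\Phi_{n_j}(c_jT')\ \Big|_{T=T'=0}.$$

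The operator $\operatorname{tr}(\partial\partial')$ contracts one $T$ with one $T'$ by the rule $T_{xy}T'_{x'y'}\mapsto\delta_{xy'}\delta_{yx'}$. A complete contraction is a permutation of the registers, times a factor $z$ for each closed index loop. Thus $\hat F_q(z)$ is a single polynomial in $z$ with coefficients in $\mathbb C[\mathfrak S_n]$.

Its degree is bounded in terms of $q$, and the sum of its absolute coefficients grows polynomially in $n$. It is Hermitian in every integer dimension. Permutations are linearly independent when $z\ge n$, so it is self-adjoint in the group algebra for all real $z$.

By (2) and Cauchy–Schwarz,
$$\mathbb E[F^q1_{\mathsf{ok}}]=\mathbb E\operatorname{tr}\big(\varrho\,\Pi\,\hat F_q(\ell)\big)\le\sqrt{V_q(\ell)},\qquad V_q(z):=\mathbb E\operatorname{tr}\big(\varrho\,\hat F_q(z)^2\big).\tag{6}$$
The polynomial $V_q$ involves no truncation.

For $q=1$, the operator $\hat F_1+\operatorname{tr}(ww')$ is a sum of swaps, with weight $a_ic_j/b^2$ for each copy of $i$ and each copy of $j$. Hence $\mathbb E\operatorname{tr}(\varrho\hat F_1)=0$. Applying Cauchy–Schwarz with $I-\Pi$ gives
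$$|\mathbb E[F1_{\mathsf{ok}}]|\le\sqrt{\Pr[\mathsf{ok}^c]\,V_1(\ell)}.\tag{7}$$

**Step 3: Comparison with a Gaussian model.** First take an integer $z\ge D$ and regard the $\rho_i$ as states on $\mathbb C^z$. Use sources $(T_1,T_1')$ and $(T_2,T_2')$ for the two factors of $\hat F_q(z)^2$. The Poisson identity $\mathbb Ex^{n_i}=e^{b(x-1)}$ gives
$$\mathbb E\prod_{i\in\mathcal I}\operatorname{tr}\big(\rho_i^{\otimes n_i}\Phi_{n_i}(a_iT_1)\Phi_{n_i}(a_iT_2)\big)=e^{\operatorname{tr}(w(T_1+T_2))+\Lambda},$$
where
$$\Lambda=\sum_{i\in\mathcal I}\sum_{h\ge2}\Big(\frac{a_i}b\Big)^h\Big[\frac rh\big(\operatorname{tr}T_1^h+\operatorname{tr}T_2^h\big)+b\sum_{j=0}^h\operatorname{tr}\big(\rho_iT_1^jT_2^{h-j}\big)\Big].$$
Define $\Lambda'$ likewise on $\mathcal J$. Moving the linear terms through the derivatives yields
$$V_q(z)=\mathcal D_1^q\mathcal D_2^q\,e^{\Lambda+\Lambda'}\big|_0,\qquad\mathcal D_j=\operatorname{tr}(\partial_j\partial_j')+\operatorname{tr}(w\partial_j')+\operatorname{tr}(w'\partial_j).\tag{8}$$

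Expand (8). Each $\mathcal D_j$ either contracts a $T_j$ with a $T_j'$, replaces a $T_j'$ by $w$, or replaces a $T_j$ by $w'$. The result is a finite sum in which every term is a product of:

- a nonnegative number that depends on neither $z$ nor the states;
- a monomial in the $a_i$ and $c_j$;
- traces of words in the letters $\rho_i,w,w'$, where the empty word has trace $z$.

Both sides are polynomials in $z$. The expansion therefore holds also at $z=\ell$, even when $\ell<D$.

Let $\bar\rho=\operatorname{diag}(1,0,\dots,0)$ on $\mathbb C^\ell$, and put
$$\bar w=\|w\|_F\,\bar\rho+|\operatorname{tr}w|\,I/\ell,\qquad\bar w'=\|w'\|_F\,\bar\rho+|\operatorname{tr}w'|\,I/\ell.$$
Since $|\operatorname{tr}w|=|\sum_ia_i|\le\sqrt b$, we have $\|\bar w\|_F\le2$, and likewise $\|\bar w'\|_F\le2$.

Replace $a_i,c_j,\rho_i,w,w'$ by $|a_i|,|c_j|,\bar\rho,\bar w,\bar w'$. Each new term bounds the absolute value of the old one, as we check word by word:

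- The empty word has trace $\ell$ in both.
- For the one-letter word $w$, we have $|\operatorname{tr}w|\le\operatorname{tr}\bar w$. The same holds for $w'$.
- Any other word contains some $\rho_i$, or at least two letters from $\{w,w'\}$. By Hölder's inequality, its trace is at most the product of the Frobenius norms of its $w$ and $w'$ letters in absolute value. The new word is a nonnegative diagonal matrix whose first entry is at least this product.

Next define
$$\bar\Lambda(T)=\sum_{i\in\mathcal I}\sum_{h\ge2}\Big(\frac{|a_i|}b\Big)^h\Big[\frac rh\operatorname{tr}T^h+b\operatorname{tr}(\bar\rho\,T^h)\Big].$$
The expansion of $\bar\Lambda(T_1+T_2)$ contains every term of the modified $\Lambda$, along with further terms that have nonnegative coefficients. All the new letters are nonnegative diagonal matrices. So substituting $\bar\Lambda(T_1+T_2)$ for $\Lambda$, and doing the same on $\mathcal J$, can only increase the sum.

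Gaussian integration shows that $\bar\Lambda(T)=\log\mathbb Ee^{\operatorname{tr}(T\xi)}$ for
$$\xi=\sum_{i\in\mathcal I}|a_i|\Big(\frac{G_iG_i^\dagger-rI}b-\bar\rho\Big).$$
Here the $G_i$ are independent $\ell\times r$ standard complex Gaussian matrices with $\sqrt b$ added to the $(1,1)$ entry. Let $\xi'$ be the independent analogue on $\mathcal J$. We have proved
$$V_q(\ell)\le\mathbb E\bar F^{2q},\qquad\bar F=\operatorname{tr}(\xi\xi')+\operatorname{tr}(\bar w\xi')+\operatorname{tr}(\bar w'\xi).\tag{9}$$

**Step 4: Moments of the Gaussian model.** For Hermitian $T$ with $\|T\|\le b/2$, the bound $\|a\|\le1$ gives
$$\bar\Lambda(T)\le r\|T\|_F^2/b^2+2\|T\|^2/b.$$
By (F2), for every Hermitian $T$ and $1\le p\le4b$,
$$\|\operatorname{tr}(T\xi)\|_{L^p}\lesssim\sqrt{p/b}\,\Big(\sqrt{r/b}\,\|T\|_F+\|T\|\Big).\tag{10}$$
The same holds for $\xi'$. In particular, the last two terms of $\bar F$ have $L^p$ norm $O(\sqrt{p/b})$.

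For the first term we need two norms of $\xi$. Apply (10) with $p=4b$ to the rank-one projectors of a net in $\mathbb C^\ell$. The net has size $9^{2\ell}=e^{O(b)}$, so
$$\big\|\,\|\xi\|\,\big\|_{L^{4b}}\lesssim1.$$

Now let $T$ be an independent standard Gaussian vector in the space of Hermitian $\ell\times\ell$ matrices. In $L^{4b}$, its Frobenius norm is $O(b)$ and its operator norm is $O(\sqrt b)$. Given $\xi$, the variable $\operatorname{tr}(T\xi)$ is normal with variance $\|\xi\|_F^2$. Hence (10) gives
$$\sqrt b\,\big\|\,\|\xi\|_F\big\|_{L^{4b}}\lesssim\|\operatorname{tr}(T\xi)\|_{L^{4b}}\lesssim\sqrt{rb}.$$

Finally, condition on $\xi$ and apply (10) to $\xi'$. This gives $\|\operatorname{tr}(\xi\xi')\|_{L^p}\lesssim\sqrt{p/b}\,(r/\sqrt b+1)$. Since $r\lesssim\sqrt b$,
$$\|\bar F\|_{L^p}\lesssim\sqrt{p/b}\qquad(1\le p\le4b).\tag{11}$$

**Step 5: Truncation.** By (6), (9) and (11),
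$$\|F1_{\mathsf{ok}}\|_{L^q}\lesssim\sqrt{q/b}\qquad\text{for even }q\le2b,\tag{12}$$
uniformly in $u,v$. Taking $q=2b$ and summing over nets gives $\mathbb E[\|W\|^{2b}1_{\mathsf{ok}}]\le C_1^{2b}$ for an absolute constant $C_1$.

Let $\mathcal G=\mathsf{ok}\cap\{\|W\|\le eC_1\}$. Then $\Pr[\mathsf{ok}\setminus\mathcal G]\le e^{-2b}$. From (5), (7) and Cauchy–Schwarz,
$$\|\mathbb E[W1_{\mathcal G}]\|\lesssim e^{-2\sqrt b}+e^{-b}.$$

Set $W^\circ=W1_{\mathcal G}-\mathbb E[W1_{\mathcal G}]$. The variable $F1_{\mathcal G}$ is bounded by $eC_1$, so it satisfies (12) for all even $q$. Fact (F2) now gives the moment generating function bound.

For large $b$, we have $\Pr[\mathcal G^c]\le e^{-\sqrt b}$, and $\|W-W^\circ\|\le\frac12e^{-\sqrt b}$ on $\mathcal G$. Since $\|Y\|=O(b)$ on $\mathcal G$, the remaining slack absorbs rounding to a finite grid. ∎

### A.3 Proof of Theorem 1 (Emulating $S$ shots per pair)

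There are $P_1P_2S/b+O(L(P_1+P_2))$ shots, each with at most $4b^2$ copies. This gives the stated cost. By Proposition 1 and the choice of $L$, with probability at least $0.999$ every shot has $\|W-W^\circ\|\le e^{-L}$.

**Step 1: Calibration.** By Proposition 1 and (F1), an average of $\lceil CL\rceil$ independent copies of $W^\circ$ has norm at most $1/4$, except with probability $e^{-L}$. Thus, except with a further probability $0.001$,
$$\tfrac12A_p\preceq\hat A_p\preceq\tfrac32A_p\tag{13}$$
for every $p$, and likewise for the second list.

**Step 2: The blocks cover every direction.** Write $\beta=b/N_1$. An index lies in a random block with probability $\beta$, and two distinct indices do so with probability at most $\beta^2$. Since $K_1\succeq0$ has diagonal at most $1$,
$$\mathbb ER_p^\top R_p=\beta I,\qquad\mathbb ER_p^\top A_pR_p\preceq\beta(2I+\beta K_1)\preceq2\beta M_1.$$
For any vectors $x$ and $x'$,
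$$x^\top R_p^\top A_p^{-1}R_px\ \ge\ 2x'^\top R_p^\top R_px-x'^\top R_p^\top A_pR_px'.$$
Taking $x'=M_1^{-1}x/2$ and averaging gives $\mathbb ER_p^\top A_p^{-1}R_p\succeq\frac\beta2M_1^{-1}$.

Also $R_pM_1R_p^\top\preceq A_p$, so $M_1^{1/2}R_p^\top A_p^{-1}R_pM_1^{1/2}\preceq I$. By (F3), except with probability $N_1e^{-L/16}$,
$$\sum_pR_p^\top A_p^{-1}R_p\succeq\tfrac L4M_1^{-1}.$$
With (13) and $L\ge12$, this gives $H^{-1}\preceq M_1/2$. Likewise $(H')^{-1}\preceq M_2/2$.

**Step 3: Summing the noise.** Condition on the blocks and on the calibration shots. Formula (3) returns $K_\times$ exactly when each $\bar Y_{pq}$ equals the true block. Let $\bar W_{pq}$ be the average of $W$ over the shots on $(\mathcal I_p,\mathcal J_q)$. Then
$$a^\top(\hat K_\times-K_\times)c=\sum_{p,q}u_p^\top\bar W_{pq}v_q,\qquad u_p=A_p^{1/2}\hat A_p^{-1}R_pH^{-1}a,$$
with $v_q$ defined analogously from $c$. By (13),
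$$\sum_p\|u_p\|^2\le2a^\top H^{-1}a\le\|a\|_{M_1}^2,\qquad\sum_q\|v_q\|^2\le\|c\|_{M_2}^2.$$

Replacing every $W$ by $W^\circ$ changes the sum by at most
$$e^{-L}\sqrt{P_1P_2}\,\|a\|_{M_1}\|c\|_{M_2}\le S^{-1/2}\|a\|_{M_1}\|c\|_{M_2}.$$
After this replacement the summands are independent and centered. Their sum is sub-Gaussian with variance proxy $O(\|a\|_{M_1}^2\|c\|_{M_2}^2/S)$. A union bound over $\mathcal T$ finishes the proof. ∎

### A.4 Proof of Theorem 2 (Upper bound)

**Step 1: Cost.** Every block shot is a $(k,m)$-shot. We have $b\le d\le N_0$ and $b\gtrsim\Gamma/L^2$. The number $S$ is polynomial in $N/\varepsilon$, so Theorem 1 applies. Using $\Gamma\le d$, the cost is
$$O\Big(L^2N\Big(N_0+\frac{d^2}{b\zeta^2}\Big)\Big)=O\Big(\frac{L^4Nd^2}{\varepsilon^2\Gamma}\Big).$$

**Step 2: Measurement error.** Put $A_0=K_{00}+(N_0/d)I$, $E=\hat K_{\cdot0}-K_{\cdot0}$ and $E_0=\hat K_{00}-K_{00}$. Since $b\le d$,
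$$I+\tfrac bNK\preceq\tfrac dNA,\qquad I+\tfrac b{N_0}K_{00}\preceq\tfrac d{N_0}A_0.$$
Condition on the landmarks and apply Theorem 1 with nets, using $N_0\le N$. With probability at least $0.98$,
$$\|A^{-1/2}EA_0^{-1/2}\|,\ \ \|A_0^{-1/2}E_0A_0^{-1/2}\|\ \le\ \frac{Cd}{\sqrt{SN_0}}\ \le\ \zeta.\tag{14}$$

**Step 3: Exact Nyström error.** Let $\Phi a=\sum_ia_i\rho_i$, viewed as a map into the span of the states with the Hilbert–Schmidt inner product. Then $K=\Phi^*\Phi$. Put $\Sigma=\Phi\Phi^*/N$, and define $\Phi_0$ and $\Sigma_0=\Phi_0\Phi_0^*/N_0$ from the landmarks.

The operator $\Sigma_0+\nu$ is an average of $N_0$ independent terms with mean $\Sigma+\nu$. After conjugation by $(\Sigma+\nu)^{-1/2}$, each has norm at most $2/\nu$. By (F3), except with probability $Ne^{-L/8}$, we have $\Sigma_0+\nu\succeq\frac12(\Sigma+\nu)$. This is automatic if every state is a landmark. It follows that
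$$\Phi^*(\Sigma_0+\nu)^{-1}\Phi\preceq2NI.\tag{15}$$

Let $J=K_{00}+\nu N_0I$. Then
$$0\preceq K-K_{\cdot0}J^{-1}K_{\cdot0}^\top=\nu\,\Phi^*(\Sigma_0+\nu)^{-1}\Phi\preceq4\zeta\lambda I.\tag{16}$$

**Step 4: Combining the errors.** Fix $a$ with $\|a\|_A=1$, and let
$$c=J^{-1}K_{\cdot0}^\top a=\Phi_0^*(\Sigma_0+\nu)^{-1}\Phi a/N_0.$$
Then $c^\top K_{00}c\le a^\top Ka$, and (15) gives $\|c\|^2\le2N\|a\|^2/N_0$. Hence $\|c\|_{A_0}^2\le2$.

Since $J\succeq2\zeta A_0$, the matrix $\hat J=J+E_0$ satisfies $\hat J\succeq\zeta A_0$. In particular $\hat K\succeq0$. Put $h=E^\top a-E_0c$, so that $\hat K_{\cdot0}^\top a=\hat Jc+h$. Expanding gives
$$a^\top\hat Ka-c^\top Jc=2a^\top Ec-c^\top E_0c+h^\top\hat J^{-1}h.$$
By (14), the three terms are at most $2\sqrt2\,\zeta$, $2\zeta$ and $(1+\sqrt2)^2\zeta$ in absolute value. Their sum is less than $11\zeta$. Together with (16), this gives $|a^\top(\hat K-K)a|\le15\zeta=\varepsilon$. ∎

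### A.5 Proof of Proposition 2 (Information in one shot)

Let $\Psi=\psi_{i_1}\otimes\dots\otimes\psi_{i_n}$, and let $n_i$ be the multiplicity of index $i$. Absent indices carry no information, so we consider only those present. Write $\mathcal F_i$ for the Fisher information about $t_i$.

Let $\{\mathsf M_z\}$ be the POVM and $p_z=\langle\Psi|\mathsf M_z|\Psi\rangle$. Changing $t$ transforms $\Psi$ by a tensor power of an invertible map, which commutes with $\mathsf M_z$. So each $p_z$ vanishes everywhere or nowhere, and we discard those that vanish.

**Step 1: The score is a conditional mean.** Put $v_z=\mathsf M_z^{1/2}\Psi/\sqrt{p_z}$ and $\langle O\rangle_z=\langle v_z|O|v_z\rangle$. A permutation-invariant operator $O$ commutes with $\mathsf M_z^{1/2}$. Hence
$$\langle\Psi|\mathsf M_zO|\Psi\rangle=p_z\langle O\rangle_z,\qquad\mathbb E\langle O\rangle_z=\langle O\rangle_\Psi.\tag{17}$$

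For an operator $X$ on one register, let $[X]$ be its sum over all registers. Using Cauchy–Schwarz, the same commutation, and the product form of $\Psi$,
$$\operatorname{Var}\langle[X]\rangle_z\le\big\|([X]-\langle[X]\rangle_\Psi)\Psi\big\|^2\le\sum_{a=1}^n\|X\psi_{i_a}\|^2.\tag{18}$$
This does not require $X$ to be Hermitian.

The operator
$$X_i=\frac{|e_i\rangle\langle u|+|u\rangle\langle e_i|}{s_i}-\frac{2t_i}{s_i^2}|e_i\rangle\langle e_i|$$
satisfies $\langle\psi_j|X_i|\psi_l\rangle=\partial\langle\psi_j|\psi_l\rangle/\partial t_i$ for all $j,l$. The expectation of a permutation in $\Psi$ is a product of such overlaps. The product rule therefore gives $\partial p_z/\partial t_i=\langle\Psi|\mathsf M_z[X_i]|\Psi\rangle$. By (17), the score is $\langle[X_i]\rangle_z$.

Let $E_i=[\,|e_i\rangle\langle u|\,]$. Applying (18) to the last term of $X_i$, we get
$$\sum_i\mathcal F_i\lesssim\tau^2n+\sum_i\operatorname{Var}\langle E_i\rangle_z.\tag{19}$$

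**Step 2: Two simple bounds.** By (18),
$$\operatorname{Var}\langle E_i\rangle_z\le\tau^2n.\tag{20}$$
This proves the bound $O(\tau^2mn)$. Cauchy–Schwarz also gives
$$\mathcal F_i\le4\|\partial\Psi/\partial t_i\|^2=4n_i\|\partial\psi_i/\partial t_i\|^2\le8n_i,$$
which proves the bound $O(n)$.

**Step 3: An operator that dominates all light occupations.** Let $h=\lceil\sqrt n\rceil$, and call $i$ *light* if $n_i\le h$. At most $\sqrt n$ indices are not light. By (20), they contribute at most $\tau^2n^{3/2}$ to the sum in (19).

Let $\mathcal E$ be the span of the $e_i$ with $i$ light. On $n-1$ registers, let $\Xi$ be the sum, over all $h$-subsets of registers, of the projector onto $\mathrm{Sym}^h(\mathcal E)$ on that subset. Put $Q=h(I+\Xi^{1/h})$.

For a unit vector $x\in\mathcal E$, let $N_x=[\,|x\rangle\langle x|\,]$ count the registers in state $x$. Then $\binom{N_x}h\preceq\Xi$. Every integer $j\ge0$ satisfies $j\le h+h\binom jh^{1/h}$, and the $h$-th root is operator monotone. Hence
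$$N_x\preceq Q\qquad\text{for every unit }x\in\mathcal E.\tag{21}$$

We next bound the mean of $Q$ in $\Psi$ with any one register removed. A subset that contains an index that is not light contributes zero to $\langle\Xi\rangle$. A subset that contains each light index $i$ exactly $j_i$ times contributes at most $\prod_ij_i!/h!$. There are at most $\prod_in_i^{j_i}/j_i!$ such subsets. Thus, with products over light indices,
$$\langle\Xi\rangle\le\frac1{h!}\sum_{\sum_ij_i=h}\ \prod_in_i^{j_i}\le\frac{(2h)^h}{h!}\prod_i\Big(1-\frac{n_i}{2h}\Big)^{-1}\le\frac{(2h)^h\,4^{n/(2h)}}{h!}\le(4e)^h.$$
Here we used $(1-s)^{-1}\le4^s$ on $[0,\frac12]$, and $n\le h^2$. Jensen's inequality gives
$$\langle Q\rangle\le(1+4e)h\le12h.\tag{22}$$

**Step 4: The light indices.** For each outcome $z$ there is a unit vector $x\in\mathcal E$ with
$$\sum_{i\text{ light}}|\langle E_i\rangle_z|^2=\big|\langle[\,|x\rangle\langle u|\,]\rangle_z\big|^2.$$
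Write $Q_{-a}$ for $Q$ acting on all registers except $a$. Weighted Cauchy–Schwarz bounds the right side by
$$\Big\langle\sum_a|x\rangle\langle x|_a\otimes(I+Q_{-a})^{-1}\Big\rangle_z\ \Big\langle\sum_a|u\rangle\langle u|_a\otimes(I+Q_{-a})\Big\rangle_z.$$

By (21), the first operator is at most $\sum_a|x\rangle\langle x|_a\otimes(I+N_{x,-a})^{-1}$. This is the projector onto $N_x\ge1$, so the first factor is at most $1$.

The second operator is permutation invariant and does not depend on $z$. By (17) and (22), its mean is at most $13h\sum_at_{i_a}^2\lesssim\tau^2n^{3/2}$. Substituting into (19) completes the proof. ∎

### A.6 Proof of Theorem 3 (Lower bound)

By Lemma 1 it suffices to treat KRR and the squared-hinge SVM with $\varepsilon\le10^{-6}$. We may assume $B\le N^3/\varepsilon^2$.

**Step 1: The hard family.** Let $n=\lfloor N/2\rfloor$, $t_0^2=\lambda/(100N)$ and $\delta=10^5\varepsilon\le0.1$. For $\theta\in[-1,1]^n$, take the states (4) with
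$$t_i=-t_{n+i}=t_0(1+\delta\theta_i),\qquad y_i=-y_{n+i}=1\qquad(i\le n).$$
If $N$ is odd, take the last state to be $|e_N\rangle$. It decouples from training and carries no parameter. Proposition 2 and its proof are unaffected, so we ignore it.

The kernel is
$$K_{ij}=\tfrac14+t_it_j+t_i^2t_j^2+1\{i=j\}\big(\tfrac34-t_i^2-t_i^4\big).$$
By symmetry, the KRR solution has $\alpha_{n+i}=-\alpha_i$. From now on $t$ and $\alpha$ denote the first $n$ coordinates. With $\lambda_1=\lambda+\frac34$,
$$(\Delta+2tt^\top)\alpha=\mathbf 1,\qquad\Delta=\operatorname{diag}(\lambda_1-t_i^2-t_i^4).\tag{23}$$

The Sherman–Morrison formula gives $0\le t^\top\alpha\le t^\top\Delta^{-1}\mathbf 1$, so $0\le2t_i\,t^\top\alpha\le0.013$. Therefore $\alpha_i\in[0.9,1.1]/\lambda_1$. In particular, the KRR solution is feasible for the SVM, and the two solutions coincide.

**Step 2: The solution determines $\theta$.** Take a second parameter $\theta'$ and put $h=t'-t$. From (23),
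$$(\Delta+2tt^\top)(\alpha-\alpha')=(\Delta'-\Delta)\alpha'+2(t'^\top\alpha')h+2(h^\top\alpha')t.$$
We have $|\Delta'_{ii}-\Delta_{ii}|\le2.3t_0|h_i|$ and
$$2(h^\top t)(h^\top\alpha')\ge(t^\top\alpha'-\|t\|\|\alpha'\|)\|h\|^2.$$
So, for $n\ge12$, the inner product of the right side with $h$ is at least
$$\frac{t_0}{\lambda_1}(3\cdot0.81n-1.21n-2.6)\|h\|^2\ge\frac{nt_0}{\lambda_1}\|h\|^2.$$
Both $\lambda_1$ and $\|\Delta+2tt^\top\|$ are at most $2\lambda$, and $nt_0^2\ge\lambda/210$. It follows that
$$\|\alpha(\theta)-\alpha(\theta')\|\ge\frac{\delta}{840\lambda}\|\theta-\theta'\|.\tag{24}$$

Since $y^\top A^{-1}y\le N/\lambda$, a successful run has Euclidean error at most $\varepsilon\sqrt N/\lambda$. Repeat the protocol a constant number of times, and choose an output within twice this distance of more than half of the outputs. With budget $B'=O(B)$, the error is at most $3\varepsilon\sqrt N/\lambda$ with probability $0.999$.

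Let $\hat\theta\in[-1,1]^n$ minimize the distance from $\alpha(\hat\theta)$ to this output. By (24), with probability at least $0.999$,
$$\|\hat\theta-\theta\|^2\le(5040\,\varepsilon/\delta)^2N\le0.01n.\tag{25}$$

**Step 3: Reduction to invariant measurements.** Embed the family in $\mathbb C^D$ by one Haar-random isometry $U$. The kernel is unchanged, so (25) still holds. We compare this experiment with one that uses a fresh isometry for every shot.

Let $\Psi$ be a unit vector on $j\le B'$ registers of dimension $N+2$. Let $Z$ be a $D\times(N+2)$ standard complex Gaussian matrix. Then
$$\mathbb E\,Z^{\otimes j}\Psi\Psi^\dagger Z^{\dagger\otimes j}=\sum_\pi\langle\Psi|\pi^{-1}|\Psi\rangle\,\pi=:\mathsf G,\qquad\mathbb E\,U^{\otimes j}\Psi\Psi^\dagger U^{\dagger\otimes j}=\Omega_D^{-1}\mathsf G.$$
The first identity is Wick's formula. In the second, both sides lie in the span of the permutations and have the same trace against every permutation.

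The operator $\Omega_D$ commutes with $\mathsf G\succeq0$, and its spectrum lies in $[(D-B')^j,(D+B')^j]$. So the Haar average of any outcome probability lies between $(D+B')^{-j}$ and $(D-B')^{-j}$ times its Gaussian average.

Fix $\theta$, the protocol's random seed and a transcript. Given $U$, the transcript has probability $\prod_sp_s(U)$, a product over shots. Each $p_s(Z)$ is a sum of squared moduli of homogeneous holomorphic polynomials. Inversion tests contribute constant factors. By (F4),
$$\mathbb E\prod_sp_s(Z)\ge\prod_s\mathbb Ep_s(Z).$$
Converting both sides to Haar averages and using $D\ge4B'^2$,
$$\mathbb E\prod_sp_s(U)\ge\Big(\frac{D-B'}{D+B'}\Big)^{B'}\prod_s\mathbb Ep_s(U)\ge\frac12\prod_s\mathbb Ep_s(U).$$

Thus, with fresh isometries, (25) fails with probability at most $0.002$. In that experiment, for every $\theta$,
$$\mathbb E\|\hat\theta-\theta\|^2\le0.01n+0.002\cdot4n<0.02n.\tag{26}$$
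A fresh isometry has the same effect as averaging each POVM element over $U(D)$. By Schur–Weyl duality, the averaged measurement is invariant.

**Step 4: Adding up the information.** Apply Proposition 2 with $\tau=1.1t_0$. A shot on $j$ copies has Fisher trace $O(j\,\Gamma\lambda/N)$ about the amplitudes. An inversion test on distinct states also obeys this bound, because its success probability is bounded away from $0$ and $1$ and has gradient $O(\tau)$.

Passing from the amplitudes to $\theta$ multiplies the trace by at most $2t_0^2\delta^2$. The scores of successive shots are martingale differences, so their information adds, also under adaptive choices. The whole transcript therefore has Fisher trace
$$\mathcal F\lesssim\varepsilon^2(\lambda/N)^2\,\Gamma B.$$

If $\mathcal F\le\pi^2n$, then (F5) gives a Bayes risk of at least $n/(2\pi^2)>0.05n$, contradicting (26). Hence $\mathcal F>\pi^2n$, and so $B\gtrsim N^3/(\lambda^2\varepsilon^2\Gamma)$. ∎
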